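# Feedback Limits for Optimal Operation of Single-Hop Rayleigh Networks with Fixed-Rate Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much channel information must be exchanged to operate a large wireless network optimally. The network has $n$ single-hop links on one band, i.i.d. Rayleigh gains, power control, spreading gain $S$, and a fixed link rate that requires SINR $\beta$. Receivers observe their incoming gains and may run any interactive feedback protocol, whose cost is the entropy of its transcript. Let $\gamma=\beta/S$ and $\kappa^*=2-2\gamma/[(1+\gamma)\log(1+\gamma)]$. As $n\to\infty$, feedback of $n^{\kappa^*}$ bits per slot asymptotically attains the optimal sum rate. With $n^\kappa$ bits, $0<\kappa<\kappa^*$, the best policy loses a fraction of order $(\kappa^*-\kappa)^2$, even with unlimited memory and computation. For $\gamma\ge1$ and $0<\kappa\le2$ we also find the best sum rate within absolute constant factors.

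## 1. INTRODUCTION

Optimal operation of a wireless network requires adapting transmitted powers to fading. Ribeiro's stochastic learning algorithm (SLA) does so without knowing the fading distribution, and its ergodic utility is almost surely as close to optimal as desired [1]. However, SLA uses global channel state information in every slot, and [1] closes by calling for this restriction to be lifted. We find how far it can be lifted in an i.i.d. single-hop network with the interference limited physical layer of [1].

The throughput of such networks under on-off transmission grows logarithmically in the number of links [2]. For fixed-rate on-off links, Ebrahimi and Khandani proved that at most about $\log n/\log(1+\gamma)$ links can be served [3]. They gave a decentralized rule that serves about $\log n/\gamma$ links, and a centralized rule that approaches the upper bound as $\gamma\to0$ or $\gamma\to\infty$. These results do not say how much coordination is necessary. The question is delicate because a good schedule has a description of polylogarithmic length, so that a lower bound must account for the work of finding it.

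A related problem is to find large cliques in random graphs with few edge queries. It was posed in [4], advanced in [5], and recently solved by Roy Choudhury and Rao [6]. Communication lower bounds are also known for planted problems [7]. Neither type of result covers our setting. Nothing is planted in the channel, and one feedback bit may depend on all $n$ gains seen by a receiver.

We begin by defining the network and its feedback policies (Section 2). We then introduce a layered power allocation and state Theorem 1 (Section 3). The theorem shows that: (i) An explicit exponent $\kappa^*<2$ suffices for asymptotic optimality. (ii) Every smaller exponent loses a constant fraction of the sum rate, quadratic in the shortfall. (iii) For $\gamma\ge1$ the layered allocation is within an absolute constant of the best policy at every exponent in $(0,2]$. The converse bounds are proved next (Section 4). Finally, we evaluate $\kappa^*$ and extend (i) and (ii) to the three modulation modes simulated in [1] (Section 5).

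## 2. WIRELESS NETWORKS WITH LIMITED FEEDBACK

Consider $n$ transmitter-receiver pairs sharing one band. The gains $h_{ji}$ from transmitter $j$ to receiver $i$ are exponential with mean 1, and independent across pairs $(j,i)$ and time slots. Given powers $\mathbf p\in[0,p_{\rm mask}]^n$ and noise power $N>0$, link $i$ is *served*, and delivers one unit of information, if
$$\frac{h_{ii}p_i}{N+(1/S)\sum_{j\ne i}h_{ji}p_j}\ge\beta. \tag{1}$$
Let $T$ be the number of served links. The parameters $\beta,S,N,p_{\rm mask}$ stay fixed as $n\to\infty$. Logarithms are natural, and we write
$$\ell:=\log n,\quad \gamma:=\frac\beta S,\quad a:=\log(1+\gamma),\quad \theta:=1-\frac{\gamma}{(1+\gamma)a},\quad \kappa^*:=2\theta.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over protocols.

Receiver $i$ observes its incoming gains $(h_{ji})_j$. A *protocol* is a finite binary tree. Each internal node names a receiver, which broadcasts one bit computed from its observation. Each leaf specifies a power vector. The *transcript* $\Pi$ is the leaf reached, and the cost of the protocol is the entropy $H(\Pi)$ in bits. This is at most the expected number of bits broadcast. It makes polls that are nearly always answered by silence cheap, as in selective feedback [8].

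### 2.1. Optimal operating point

With global channel information the optimal ergodic sum rate is $P:=\mathbb E[\max_{\mathbf p}T]$. This is the value of problem (7) in [1] for single-hop flows with sum rate utility, no power cost, no minimum rates, and slack limits on rates and average powers.

A *policy* selects the protocol for slot $t$ as a function of all past channels and of independent random seeds. Queues, dual variables and the fading distribution are therefore known to everyone at no cost. The policy has *exponent* $\kappa$ if the costs of the selected protocols satisfy
$$\limsup_{t\to\infty}\frac1t\sum_{u=1}^tH(\Pi(u))\le n^\kappa\quad\text{a.s.} \tag{2}$$
Define $P(\kappa)$ as the least number such that every policy with exponent $\kappa$ satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{u=1}^tT(u)\le P(\kappa)\quad\text{a.s.} \tag{3}$$
Since $T\le n$, the strong law for martingale differences allows us to replace $T(u)$ in (3) by its mean under the selected protocol. In particular, $P(\kappa)\le P$.

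## 3. LAYERED POWER ALLOCATION

Fix an integer $L\ge1$ and constants $y,\xi,\zeta>0$, $z\in(0,1]$ and $\rho>1$. Let $b:=\lfloor y\ell\rfloor$ and form $L$ disjoint groups of $\lfloor n/L\rfloor$ links. For $l=1,\dots,L$, select a *layer* of $b$ links from group $l$, each with power $p_{\rm mask}\rho^{1-l}$, as follows.

1. Poll the group until $\lceil n^\zeta\rceil$ *candidates* are found. Link $i$ is a candidate if $h_{ii}\ge\xi\ell+\gamma\sum_j(p_j/p_i)h_{ji}$, where $j$ ranges over earlier layers.
2. Each candidate reports its gains from the other candidates, rounded up to multiples of $1/\ell$. Gains above $\ell^2$ are reported as infinite.
3. Select $b$ candidates such that, for each of them, the reported gains from the other $b-1$ sum to at most $zb+b/\ell$.

Unselected links are silent, and all links are silent if a step fails. The transcript has entropy $O(n^\zeta\ell+n^{2\zeta}\log\ell)$. This allocation attains all the achievability bounds in the following theorem.

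**Theorem 1** *Consider the network of Section 2, fix $\kappa>0$, and let $n\to\infty$. Then:*

(i) **Sufficient feedback.** *We have $P=(1+o(1))\ell/a$. If $\kappa\ge\kappa^*$, then $P(\kappa)=(1-o(1))P$.*

(ii) **Necessary feedback.** *There is $c(\gamma)>0$ such that, for all $0<\kappa<\kappa^*$,*
$$c(\gamma)(\kappa^*-\kappa)^2-o(1)\ \le\ 1-\frac{P(\kappa)}P\ \le\ \frac{\gamma^2}{2a}\Big(1-\frac\kappa{\kappa^*}\Big)^2+o(1). \tag{4}$$

(iii) **Rate-feedback tradeoff.** *If $\gamma\ge1$ and $0<\kappa\le2$, then*
$$\frac1{12}-o(1)\ \le\ \frac{P(\kappa)}{\ell}\cdot\frac{\log(2+\gamma\kappa)}{\sqrt{\kappa+1/\gamma}}\ \le\ 300+o(1). \tag{5}$$

Thus $\kappa^*$ is the smallest exponent at which any policy retains the arbitrarily small relative gap of SLA. According to (5), the fraction of $P$ attainable as $\kappa\to0$ has order $\log(1+\gamma)/\sqrt\gamma$. This fraction vanishes for large $\gamma$, but it exceeds that of the decentralized rule in [3] by a factor of order $\sqrt\gamma$.

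**Remark 1** Screening links by direct gain and then searching among the survivors is the idea of the centralized rule in [3]. That rule bounds each cross gain. Bounding their sums instead closes its gap at every $\gamma$. Our converse for (ii) stops the search when part of a schedule has been located, and counts the located parts by an information argument. The same plan is used for edge queries in [6]. Here it must handle arbitrary messages, which can reveal favorable gains selectively, as well as power control. The disclosure process of Section 4.2 adapts the density restoring technique of [9,10] for this purpose.

**Remark 2** If every broadcast bit is charged, including negative polls, all the converse bounds still hold. The layered allocation then costs at most $n$ additional bits.

### 3.1. Achievable rates

Define $\varphi(z):=z-1-\log z$.

**Proposition 1** *We have $P(\kappa)\ge(Ly-o(1))\ell$ whenever*
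$$2y\varphi(z)<\kappa,\qquad y\Big[\gamma z+\varphi(z)+\sum_{j=1}^{L-1}\big(\gamma\rho^{-j}+\log(1+\gamma\rho^j)\big)\Big]<1. \tag{6}$$

**Proof.** For small $\delta>0$, set $\zeta=y\varphi(z)+\delta$ and $\xi=y\gamma(z+\sum_{j=1}^{L-1}\rho^{-j})+\delta$. Then $2\zeta<\kappa$, so (2) holds for large $n$. Given the earlier layers, the links of group $l$ are candidates independently, with probability
$$n^{-\xi}\prod_{j=1}^{l-1}(1+\gamma\rho^j)^{-b}\ge n^{-1+\zeta+\delta}.$$
Step 1 therefore succeeds w.h.p. It does not examine the cross gains among candidates.

Call a set of $b$ candidates good if each member receives total gain at most $zb$ from the others. Distinct receivers have independent gains, so a set is good with probability $q^b$, where $q=e^{-b\varphi(z)+o(b)}$ by Cramér's theorem. Two sets sharing $j$ members are both good with probability at most $q^{2b-j}$. Two uniformly chosen sets share $j$ members with probability at most $(b^2/n^\zeta)^j$. Hence the number $Y$ of good sets satisfies
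$$\frac{\mathbb E Y^2}{(\mathbb EY)^2}\le\sum_{j=0}^b\Big(\frac{b^2}{qn^\zeta}\Big)^j=1+o(1),$$
and step 3 succeeds w.h.p.

Gains from later layers to earlier ones are never examined. By a Chernoff bound, w.h.p. every selected receiver has total gain $b+o(\ell)$ from each later layer. The noise contributes $\beta N/p_i=O(1)$ to the direct gain required by (1). The margin $\delta\ell$ covers these errors, so w.h.p. all $Lb$ links are served. ∎

*Achievability in (i) and (ii).* Let $\kappa\le\kappa^*$, $L=1$ and $z^*=1/(1+\gamma)$. Since $\varphi(z^*)=a\theta$, some $z\in[z^*,1)$ has $\varphi(z)=a\kappa/2$. We have $\gamma z+\varphi(z)=a+\varphi(z/z^*)$, so every $y<1/[a+\varphi(z/z^*)]$ satisfies (6). Convexity and $\varphi(1)=0$ give $\varphi(z)\le\varphi(z^*)(1-z)/(1-z^*)$, which rearranges to $z/z^*-1\le\gamma(1-\kappa/\kappa^*)$. As $\varphi(x)\le(x-1)^2/2$ for $x\ge1$,
$$P(\kappa)\ge\Big[1-\frac{\gamma^2}{2a}\Big(1-\frac{\kappa}{\kappa^*}\Big)^2-o(1)\Big]\frac\ell a.$$
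Lemma 1 below gives $P\le(1+o(1))\ell/a$. This proves (i) and the right side of (4).

*Achievability in (iii).* Put $\sigma=\kappa+1/\gamma\le3$ and $\rho=2+\gamma\kappa=1+\gamma\sigma$. Choose
$$z=\frac1{\gamma\sigma},\qquad y=\frac{\sigma}{12\log\rho},\qquad L=\lceil\sigma^{-1/2}\rceil.$$
Then $\varphi(z)\le\log(1+\gamma\kappa)$. Considering $\gamma\kappa\ge1$ and $\gamma\kappa<1$ separately gives $12y\varphi(z)\le\min(3\kappa,3)$. Each of $12y\gamma z$ and $12y\gamma\sum_j\rho^{-j}$ is at most $1/\log\rho<2$. If $L\ge2$, then $\sigma<1$, $1+\gamma\le\rho/\sigma$ and $L(L-1)/2\le1/\sigma$, whence
$$12y\sum_{j=1}^{L-1}\log(1+\gamma\rho^j)\le\frac{\sqrt\sigma\log(\rho/\sigma)}{\log\rho}+1<4.$$
Thus (6) holds, and $Ly\ge\sqrt\sigma/(12\log\rho)$.

## 4. LIMITS OF INTERACTIVE FEEDBACK

Let $\bar k:=\lceil2\ell/a\rceil$. To prove $P(\kappa)\le k+o(\ell)$, it suffices to show that, for some fixed $\kappa'>\kappa$, all protocols satisfy
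$$\Pr[T\ge k]\le o(1)+\bar kH(\Pi)/n^{\kappa'}. \tag{7}$$
Indeed, Lemma 1 gives $\Pr[T\ge\bar k]=O(n^{-2})$. Then (7) yields $\mathbb ET\le k+o(\ell)+\bar k^2H(\Pi)/n^{\kappa'}$, which we average over slots using (2).

### 4.1. Feasible schedules

If all $h_{ii}\le3\ell$, every served link has $p_i\ge p_0:=\beta N/(3\ell)$. Call a link *active* if $p_i\ge p_0$. Round each active power down to a value $\tilde p_i$ of the form $p_0(1+1/\ell)^r$ with $r$ an integer, and define
$$\lambda_{ji}:=\frac{\gamma\tilde p_j}{(1+1/\ell)\tilde p_i},\qquad\text{so that}\quad\lambda_{ji}\le\frac{\gamma p_j}{p_i}\le(1+1/\ell)^2\lambda_{ji}.$$
There are $e^{O(\ell\log\ell)}$ such *rounded arrays* on at most $\bar k$ positions. Any set $K$ of served links satisfies
$$h_{ii}\ge\sum_{j\in K\setminus\{i\}}\lambda_{ji}h_{ji},\qquad i\in K. \tag{8}$$

**Lemma 1** *Fix $s\in[1/2,1]$. With probability $1-O(n^{-2})$, all $h_{ii}\le3\ell$ and the following holds. Every set $K$ of $k$ links served by any $\mathbf p$ has $k\le(1+o(1))\ell/a$ and, for all choices $s_i\in\{s,1\}$,*
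$$\sum_{i\ne j\in K}\log\Big(1+\gamma s_i\frac{p_j}{p_i}\Big)+\sum_{i\in K}(1-s_i)h_{ii}\le k\ell+O(\ell\log\ell). \tag{9}$$

**Proof.** The bound on $h_{ii}$ is a union bound. For fixed $K$ with $k\le\bar k$, and fixed $\lambda$ and $(s_i)$, the variable
$$\prod_{i\in K}\Big[\frac{e^{h_{ii}}\mathbb I(h_{ii}\le3\ell)}{3\ell}\prod_{j\in K\setminus\{i\}}(1+s_i\lambda_{ji})e^{-s_i\lambda_{ji}h_{ji}}\Big]$$
has mean 1. By Markov's inequality, with probability $1-O(n^{-2})$ its logarithm is at most $k\ell+O(\ell\log\ell)$ for all choices at once. Together with (8) this gives (9). Now take all $s_i=1$ and use
$$(1+\gamma r)(1+\gamma/r)=(1+\gamma)^2+\gamma(r+1/r-2). \tag{10}$$
We obtain $k(k-1)a\le k\ell+o(\ell^2)$. This rules out $k=\bar k$, and hence all larger sets. ∎

**Lemma 2** *Fix $\zeta>0$. W.h.p., every power vector with more than $n^\zeta$ active links serves fewer than $r:=\lceil8/\zeta\rceil$ links.*

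**Proof.** Suppose all $h_{ii}\le3\ell$. At a served receiver, the gains from other active transmitters sum to $O(\ell^2)$. If $r$ links are served, then by averaging there are $r$ other transmitters whose gains to these receivers are all at most $n^{-\zeta/2}$. Such an $r\times r$ block exists with probability at most $n^{2r-\zeta r^2/2}=o(1)$. ∎

### 4.2. Disclosure of channel gains

We analyze a protocol through an observer who knows all direct gains, hears the transcript, and receives further disclosures. The protocol itself is unchanged.

For $j\ne i$, quantize the gains as $X_{ji}:=\min(\lfloor nh_{ji}\rfloor/n,n)\le h_{ji}$. Entry $X_{ji}$ belongs to *row* $i$ and *column* $j$. It is *exposed* once its value has been disclosed. Each disclosure will concern one receiver. The observer's knowledge is therefore an intersection of events $\mathcal A_i$, one per receiver, and the rows remain conditionally independent. Row $i$ is *clean* if
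$$\Pr[X_{Ji}=x\mid\mathcal A_i]\le e^2\Pr[X_{Ji}=x] \tag{11}$$
for every set $J$ of at most $\bar k$ unexposed entries and every value $x$.

Fix an integer $M\ge1$. The observer keeps an ordered list of *heavy* links, initially empty. When receiver $i$ is to speak, one *step* is performed:

(a) Expose the remaining entries of row $i$ in heavy columns.

(b) Broadcast the protocol's bit.

(c) While row $i$ is not clean, take the first pair $(J,x)$ violating (11) and disclose whether $X_{Ji}=x$. If so, these entries become exposed and are called *flagged*.

(d) Append to the list every unlisted link whose row and column together contain at least $M$ flagged entries.

After the last bit, a closing step appends all unlisted active links. Let $F$ be the total number of flagged entries. At most $2F/M$ links are heavy before the closing step.

**Lemma 3** *All rows are clean between steps, each column has at most $M$ flagged entries, and $\mathbb EF\le\bar kH(\Pi)$.*

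**Proof.** Each test in (c) exposes entries or permanently excludes one of finitely many pairs $(J,x)$. Hence (c) terminates with a clean row, and other rows are unaffected. A step adds at most one flag to a column, and (a) prevents further flags in heavy columns.

Let $\mathcal B_i\supseteq\mathcal A_i$ be the event that the exposed entries of row $i$ take their observed values. The potential $\sum_i\log(\Pr[\mathcal B_i]/\Pr[\mathcal A_i])$ starts at zero and is nonnegative. In (a), its expected change is minus a relative entropy. In (b), it is the entropy of the bit, in nats, given the observer's knowledge. By the chain rule, and because conditioning reduces entropy, these changes total at most $H(\Pi)$ in expectation.

A test in (c) with success probability $q$ has expected change at most
$$-2q-(1-q)\log(1-q)\le-q.$$
The expected number of successful tests is thus at most $H(\Pi)$. Each flags at most $\bar k$ entries. ∎

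### 4.3. Proof of necessary feedback

Fix $\kappa<\kappa^*$ and set
$$\Delta=\frac{\kappa^*-\kappa}4,\quad M=\lceil n^{\theta-\Delta}\rceil,\quad B=2\log(1+4\gamma),\quad\varepsilon=\frac\theta{40B},\quad m=\lfloor\varepsilon\ell\rfloor,\quad R=\lfloor n^{\theta/8}\rfloor.$$
Let $\eta=c\Delta^2$, with $c>0$ sufficiently small depending only on $\gamma$, and let $k_0=\lceil(1-\eta)\ell/a\rceil$. Call link $u$ *moderate* if $h_{uu}\le(1-\theta/2)\ell$ and *weak* if $h_{uu}\le(1-\theta+\Delta/2)\ell$. We first show that nearly optimal schedules consist mostly of weak links.

**Lemma 4** *There is $C=C(\gamma)$ such that, w.h.p., any $k_0$ simultaneously served links include $k:=\lceil(1-C\eta)\ell/a\rceil$ moderate links whose power ratios are at most 4, and of which at most $m/4$ are not weak.*

**Proof.** We have $k_0\ell-k_0(k_0-1)a=\eta k_0\ell+O(\ell)$. By (9) and (10), only $O(\eta\ell^2)$ pairs have power ratio above 2. Some link belongs to only $O(\eta\ell)$ such pairs. After deleting its partners in those pairs, all ratios are at most 4.

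Next, suppose that $r$ of the $k_0$ links have $h_{ii}>(1-\theta+\delta)\ell$, where $0<\delta\le1$. In (9), take $s_i=s=1-\delta/2$ for these links and $s_i=1$ for the others. Apply the tangent bound $\log(1+\gamma e^x)\ge a+x\gamma/(1+\gamma)$. The logarithms of the power ratios cancel, and $(k_0-1)\gamma/(1+\gamma)\le(1-\theta)\ell$. Therefore
$$r\big[(1-\theta)\log s+(1-s)(1-\theta+\delta)\big]\le\eta k_0+o(\ell).$$
Since $\log s\ge-\delta/2-\delta^2/4$, the bracket is at least $\delta^2/4$. Thus $r\le5\eta k_0/\delta^2$. Taking $\delta=\theta/2$ shows that $O(\eta\ell)$ links are not moderate, and we delete them. Taking $\delta=\Delta/2$ shows that at most $20ck_0\le m/4$ are not weak. ∎

Define $\mu(u):=e^{h_{uu}}/(n\ell^2)$ for moderate $u$, and $\mu(u):=0$ otherwise. Then $\mu(u)\le n^{-\theta/2}$ and $\mathbb E\sum_u\mu(u)\le1/\ell$. Condition on direct gains for which $\sum_u\mu(u)\le1$, as holds w.h.p.

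Fix a rounded array $\lambda$ on positions $1,\dots,k$ with entries at most $4\gamma$. For a tuple $v=(v_1,\dots,v_k)$ of distinct links and a set $A$ of positions, define
$$f_{ji}:=\frac{\exp(-\lambda_{ji}X_{v_jv_i})}{\mathbb E\exp(-\lambda_{ji}X_{v_jv_i})},\qquad g_{ij}:=f_{ij}f_{ji},\qquad W(v_A):=\prod_{i\in A}\mu(v_i)\prod_{\{i,j\}\subseteq A}g_{ij}.$$
We regard $f_{ji}$ and $g_{ij}$ as functions of $(v_i,v_j)$. Both have mean 1, with $f_{ji}\le1+4\gamma$ and $g_{ij}\le e^B$. The following two properties hold with probability at least $1-e^{-R}$.

**(P1)** For all $|A|\le2m$, $i\notin A$ and $v_A$,
$$\sum_{v_i\notin v_A}\mu(v_i)\prod_{j\in A}g_{ij}\le2,$$
and the same holds with $f_{ji}$ in place of $g_{ij}$.

**(P2)** For all $i\ne j$ and all $x,x'\in[0,1/R]^n$ with coordinate sums at most 1,
$$\sum_{u\ne u'}x_ux'_{u'}\big(g_{ij}(u,u')-1\big)\le1/\ell.$$

In (P1), the summands are independent, have total mean at most 1, and are bounded by $n^{-\theta/2}e^{2mB}\le R^{-2}$. Each of the $e^{O(\ell^2)}$ inequalities therefore fails with probability at most $e^{-R^2/3}$. In (P2), bilinearity reduces the claim to vectors equal to $1/R$ on at most $R$ links and zero elsewhere. There are at most $(n+1)^{2R}$ pairs of these. After grouping terms by unordered pairs of links, Hoeffding's inequality bounds each failure probability by $e^{-\Omega(R^2/\ell^2)}$.

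The next lemma is deterministic, so its sets $\Gamma(u)$ may depend on all the gains.

**Lemma 5** *Assume (P1) and (P2). Let $Q\subseteq U$ be sets of positions with $|Q|\ge m/4$ and $|U|\le2m$. Let $\pi:Q\to U$ have no cycles or fixed points, and let $\Gamma(u)$ be sets of links with $\mu(\Gamma(u))\le n^{-\Delta/2}$. Let $Z$ be the sum of $W(v_U)$ over tuples of distinct links satisfying $v_i\in\Gamma(v_{\pi(i)})$ for all $i\in Q$. Then*
$$Z\le\exp(-m\Delta\ell/24+O(\ell)).$$

**Proof.** Assume $Z>0$, and draw one of these tuples with probability $\nu(v_U)=W(v_U)/Z$. Expectations in this proof refer to $\nu$. For $A\subset U$ and $i\in U\setminus A$, put
$$d(i|A):=\log3+\mathbb E\log\frac{\nu(v_i\mid v_A)}{\mu(v_i)\prod_{j\in A}g_{ij}}.$$
Along any ordering of $U$, these increments sum to $D:=|U|\log3-\log Z$.

Call a value of $v_i$ an *atom* given $v_A$ if $\nu(v_i\mid v_A)>1/R$. Let $q(i|A)$ be the probability that $v_i$ is an atom. There are at most $R$ atoms, and each has weight at most $R^{-2}$ in (P1). Multiplying their weights by $R$ leaves a total weight of at most 3. Nonnegativity of relative entropy gives
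$$d(i|A)\ge q(i|A)\log R\ge0. \tag{12}$$
For $i\in Q$, the values permitted given $v_{\pi(i)}$ have total weight at most $e^Bn^{-\Delta/2}$. The same argument gives
$$d(i|\{\pi(i)\})\ge\Delta\ell/2-B. \tag{13}$$

We now show that further conditioning preserves much of (13). In terms of conditional mutual information,
$$d(i|A\cup\{j\})-d(i|A)=I(v_i;v_j\mid v_A)-\mathbb E\log g_{ij}.$$
Given $v_A$, let $\tilde g$ equal $g_{ij}$ when $v_i\ne v_j$ and neither is an atom, and equal 1 otherwise. By (P2), its mean under the product of the two conditional marginals is at most $1+1/\ell$. The variational formula for relative entropy yields $\mathbb E\log\tilde g\le I(v_i;v_j\mid v_A)+1/\ell$. Also,
$$\mathbb E\log g_{ij}\le\mathbb E\log\tilde g+B[q(i|A)+q(j|A)].$$
Set $\omega=B/\log R$, so that $2m\omega\le1/2$ for large $n$. Using (12),
$$d(i|A\cup\{j\})\ge(1-\omega)d(i|A)-\omega\,d(j|A)-1/\ell. \tag{14}$$

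Order $U$ so that $\pi(i)$ precedes $i$ for each $i\in Q$. For such an $i$, iterate (14) from $A=\{\pi(i)\}$ until $A$ contains all predecessors of $i$. The terms $d(j|A)$ encountered are increments along an ordering of $U$, so their sum is at most $D$. Since $(1-\omega)^{2m}\ge1/2$, the increment at $i$ is at least $\Delta\ell/4-\omega D-O(1)$. Summing over $Q$ gives
$$D\ge|Q|\Delta\ell/4-D/2-O(\ell),$$
which proves the lemma. ∎

We now apply the disclosure process with the above $M$. Let $\Gamma(u)$ consist of the weak links that are among the first $3M$ heavy links, or whose row has a flagged entry in column $u$. By Lemma 3,
$$\mu(\Gamma(u))\le4Mn^{-\theta+\Delta/2}/\ell^2\le n^{-\Delta/2}.$$

Fix a tuple $v$ of $k$ distinct moderate links, at most $m/4$ of them not weak. Position $i$ is *marked* once $v_i$ is heavy or some $X_{v_jv_i}$ is flagged. Let $\tau$ be the first step after which at least $m$ positions are marked. Let $\mathcal D_v$ be the event that $\tau$ exists and at most $3M$ links are then heavy. On $\mathcal D_v$, make the following choices by fixed rules.

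- Choose a set $Q_0$ of exactly $m$ marked positions. Include all those marked before step $\tau$, and the speaker's position if it is marked.
- For $i\in Q_0$, choose a position $\pi(i)\ne i$. If $v_i$ is not heavy, require that $X_{v_{\pi(i)}v_i}$ be flagged. Put $U=Q_0\cup\pi(Q_0)$.
- Obtain $Q$ from $Q_0$ by deleting one position from each cycle of $\pi$, and all positions whose links are not weak.

Then $|Q|\ge m/4$, $|U|\le2m$, and $v_i\in\Gamma(v_{\pi(i)})$ for all $i\in Q$.

For $i\notin U$, let $J_i$ be the set of positions $j$ such that $X_{v_jv_i}$ is exposed at time $\tau$. None of these entries is flagged, because only the speaker's row acquires flags in step $\tau$. They were therefore exposed in (a). It follows that $J_i\subseteq Q_0$, and that $J_i$ is an initial segment of the positions in the order of the heavy list. Consequently the *type* $(U,Q,\pi,(J_i))$ takes only $e^{O(\ell\log\ell)}$ values. Both $\mathcal D_v$ and the type are known to the observer at time $\tau$.

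The indicator that $v$ satisfies (8) is at most
$$\prod_ie^{h_{v_iv_i}}\prod_{j\ne i}e^{-\lambda_{ji}X_{v_jv_i}}\le e^{k\ell-k^2a+O(\ell\log\ell)}\prod_i\mu(v_i)\prod_{j\ne i}f_{ji}. \tag{15}$$
Here we used $\mathbb Ee^{-\lambda_{ji}X}=(1+O(1/n))/(1+\lambda_{ji})$ and (10).

Multiply (15) by the indicator that $\mathcal D_v$ occurs with a specified type, and take expectations. At time $\tau$ the rows are conditionally independent and clean. Thus the factors $f_{ji}$ with $i\notin U$ and $j\notin J_i$ can be removed at a cost of $e^2$ per row. The remaining product is
$$W(v_U)\prod_{i\notin U}\Big[\mu(v_i)\prod_{j\in J_i}f_{ji}\Big].$$
Relax the indicator to the conditions $v_i\in\Gamma(v_{\pi(i)})$, $i\in Q$, and sum over $v$ inside the expectation. Under (P1) and (P2), each position outside $U$ contributes a factor at most 2, and Lemma 5 bounds the remaining sum. Failure of (P1) or (P2) contributes only $e^{-R+O(\ell^2)}$.

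Finally, sum over types and rounded arrays. The probability that some such $v$ satisfies both (8) and $\mathcal D_v$ is at most
$$\exp\Big[\Big(\frac{C\eta}a-\frac{\varepsilon\Delta}{24}\Big)\ell^2+O(\ell\log\ell)\Big]+o(1). \tag{16}$$
This tends to zero if $c<a\varepsilon/(24C)$.

Suppose now that $T\ge k_0$, that $F\le M^2$, and that the conclusions of Lemmas 1, 2 and 4 hold. At most $M$ links are active, so the final list has at most $3M$ members. Every link of the tuple supplied by Lemma 4 is heavy after the closing step, and $k\ge m$. This tuple satisfies (8) and $\mathcal D_v$. By (16), Lemma 3 and Markov's inequality,
$$\Pr[T\ge k_0]\le o(1)+\bar kH(\Pi)/M^2.$$
Since $M^2\ge n^{\kappa+2\Delta}$, this is (7). It proves the left side of (4) with $c(\gamma)=c/16$. ∎

### 4.4. Proof of the rate-feedback tradeoff

Let $\sigma=\kappa+1/\gamma$, $\rho=2+\gamma\kappa$, $G=(\log\rho)/2$ and $k=\lceil150\sqrt\sigma\,\ell/G\rceil$. By Lemma 1 we may assume $k\le2\ell/a$. As $\gamma\ge1$ and $\kappa\le2$, we have $G\le a$, and hence $kG\le2\ell$.

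Run the disclosure process with $M=1$. After the closing step, perform (a) once more in every row. By Lemmas 2 and 3, to prove (7) with $\kappa'=2\kappa$ we need only consider outcomes with at most $3n^{2\kappa}$ heavy links.

Fix $k$ of the first $3n^{2\kappa}$ places in the list, and a partition of these places into classes. Let $\mathcal E$ be the set of unordered pairs of places in a common class. If the earlier place of a pair is filled by link $i$ and the later one by $j$, associate the entry $X_{ji}$ with that pair. At most $k$ associated entries are flagged. Every other one is exposed in (a), when its row is clean and both links are already listed. In particular, the observer knows that it is an associated entry before seeing it.

Put $\lambda_0=e^{G+3}$, so that $e^2\mathbb Ee^{-\lambda_0X}\le e^{-G}$ for large $n$. Let $Y$ be the running product of $e^{G-\lambda_0X_{ji}}$ over associated entries exposed in (a). By (11), $Y$ is a nonnegative supermartingale starting at 1. There are at most $(3n^{2\kappa}k)^k$ choices of places and partition. Thus, w.h.p., the final values all satisfy
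$$\log Y\le2\kappa k\ell+o(\ell^2). \tag{17}$$

Suppose that $k$ links are served. They are all listed, and we partition them according to $\lfloor(\log p_i)/G\rfloor$. By (1) and $h_{ii}\le3\ell$, the associated entries sum to at most $3k\ell e^G/\gamma$. Hence (17) gives
$$G(|\mathcal E|-k)\le(3e^3\rho/\gamma+2\kappa)k\ell+o(\ell^2).$$
Since $\rho/\gamma\le2\sigma$, for large $n$ this implies
$$|\mathcal E|\le123\,\sigma k\ell/G. \tag{18}$$

Limited feedback therefore forces the powers apart, whereas feasibility keeps them together. Indeed, $(1+\gamma r)(1+\gamma/r)\ge e^{|\log r|}$ for $\gamma\ge1$, so (9) gives $\sum_{\{i,j\}}|\log(p_j/p_i)|\le2k\ell$. Some link $i$ then has $\sum_j|\log(p_j/p_i)|\le4\ell$. At least $k/2$ links have log-power within $8\ell/k$ of $\log p_i$. They occupy at most $16\ell/(kG)+2\le20\ell/(kG)$ classes. By the Cauchy-Schwarz inequality,
$$|\mathcal E|\ge\frac{k^3G}{160\ell}-\frac k2.$$
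Together with (18), this gives $k\le141\sqrt\sigma\,\ell/G$, a contradiction. Thus (7) holds, and the proof of Theorem 1 is complete. ∎

## 5. NUMERICAL RESULTS

Evaluating the critical exponent gives the following values.

| $\gamma=\beta/S$ | 1/16 | 1 | 3 | 7 | 100 |
|---|---|---|---|---|---|
| $\kappa^*$ | 0.059 | 0.557 | 0.918 | 1.158 | 1.571 |

At $\gamma=7$, for example, asymptotic optimality requires the feedback *per link* to grow polynomially with the network size. At $\gamma=1/16$ a total of $n^{0.06}$ bits suffices.

The simulations in [1] use $S=16$ and three modes, with rates $\alpha_l=1,2,3$ at thresholds $\beta_l=1,3,7$. Parts (i) and (ii) remain true when the network of Section 2 uses these modes, with $\gamma=1/16$ and with $c(\gamma)$ divided by 4.

To see this, put $\gamma_l=\beta_l/16$ and $t_l=\sqrt{\log(1+\gamma_l)/a}\approx1,\ 1.684,\ 2.447$. Then $\alpha_l\le(3t_l-1)/2$. Moreover, $\log(1+\sqrt{\gamma_l\gamma_{l'}})\ge at_lt_{l'}$. This is an equality for $l=l'$, and the other three cases follow from $0.1027>0.1021$, $0.1530>0.1484$ and $0.2518>0.2498$.

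Let $T$ count the links meeting the lowest threshold, and let $l(i)$ be the mode of link $i$. The proof of Lemma 1 applies with link-dependent thresholds, adding a factor $3^k$ to the union bound. Since $(1+\gamma_lr)(1+\gamma_{l'}/r)\ge(1+\sqrt{\gamma_l\gamma_{l'}})^2$, it gives $a(\sum_it_{l(i)})^2\le T\ell+o(\ell^2)$. Hence $\sum_it_{l(i)}\le(T+\ell/a)/2+o(\ell)$ and, with probability $1-O(n^{-2})$,
$$T\le\sum_i\alpha_{l(i)}\le\frac T4+\frac{3\ell}{4a}+o(\ell).$$
Applying Theorem 1 to $T$ proves the claim.

## 6. CONCLUSIONS

We found how far the global channel knowledge used by SLA can be reduced in large single-hop networks with fixed-rate links, i.i.d. Rayleigh gains and channel observations at the receivers. Feedback of entropy $n^{\kappa^*}$ per slot preserves asymptotic optimality. Any smaller exponent loses a constant fraction of the sum rate, whatever learning or computation the policy performs. For $\gamma\ge1$, layered power allocation is optimal within absolute constants at all exponents in $(0,2]$.

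The constants in (4) and (5) do not match, so the exact limit of $P(\kappa)/P$ below $\kappa^*$ remains open. The achieving allocation uses exhaustive search, and we make no claim about its computational cost. Geometric path loss, and transmitters that observe their outgoing gains, are outside the model studied here.
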